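# Fairness Tomography

Claude

*Autonomous unpublished manuscript*

## Abstract

Fairness reprogramming improves the fairness of a frozen classifier by attaching a constant trigger to its input. However, its theory assumes that label features and demographic features are disentangled and gives no guarantee on accuracy, and its triggers are tuned with demographic annotations. In this paper, we show that constant triggers can deliver the best possible fairness–accuracy trade-off with neither disentanglement nor annotations. We work in a hidden-state model where the slot occupied by the trigger is conditionally independent of the rest of the input. There, the responses of an accurate binary classifier to several triggers generically encode the whole posterior over the hidden demographic state. We give an algorithm that extracts this posterior from black-box queries. It returns a classifier that satisfies equalized odds for all hidden attributes at once and is as accurate as any classifier with that property, both up to any prescribed tolerance. Its cost is polynomial in a condition number and does not depend on the input space or the architecture. The frozen model needs to be accurate only on natural data. For finitely many states we also prove a converse: when the responses do not determine the posterior, no learner has such a guarantee, even with full annotations.

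## 1 Introduction

A classifier trained for accuracy alone may err at different rates on different demographic groups. A toxicity detector, for instance, may flag harmless comments more often when they come from one community. The best correction is known in principle, and it is a function of the joint posterior of the label and the group [2, 3, 4]. The obstacle is obtaining that posterior. Deployed models often expose a single score, training a second model is expensive, and demographic annotations may be unavailable.

Zhang et al. [1] proposed to leave the model frozen and attach a constant *fairness trigger* to every input. They proved that equalized odds holds in the limit where the trigger is overwhelming evidence for one group. Their argument needs every feature to be governed by either the label or the group, and it does not compare the resulting accuracy with that of retraining. They also left open how to dispense with annotations. This leads to two questions. *Can constant triggers bring a frozen model all the way to the optimal fairness–accuracy trade-off? Can they do so with entangled features and no demographic annotations?*

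In this paper, we answer both questions positively, provided that the model may be queried with several triggers and the scores combined. Our method, *fairness tomography*, uses each trigger as a measurement. How far a trigger moves the score depends on what the input already implies about the hidden state. Each score is therefore one linear equation in the posterior. The coefficients of these equations are unknown and the state is never observed, yet we show that the equations can be solved in polynomial time.

Theorem 1 attains any point of the optimal equalized odds frontier, taken over all measurable classifiers. The hidden state may be continuous or intersectional. Propositions 3 and 4 verify the required condition for generic entangled features and for the disentangled model of [1]. Proposition 5 gives conditions under which ordinary unannotated documents suffice for tuning. Theorem 6 is the converse. It also shows that methods without triggers can need a number of examples proportional to the size of the input space where ours needs a constant number.

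## 2 Related Work

**Optimal fair classification.** Equalized odds was introduced in [2]. Optimal fair classifiers that do not see the attribute at test time can be obtained by post-processing a predictor of the label and the group [3, 4]. Xian, Wan and Zhao [5] obtain such a predictor from a closed language model by asking it about the group, and then fit on annotated data. Our frozen model predicts only the label.

**Fairness without demographics.** Existing approaches protect the worst-off subpopulation [6], use noisy attributes [7, 8], or measure disparities through links between similar individuals [9]. Our audit on pairs is close in spirit to [9], and our use of a conditionally independent proxy is close to [8]. These works do not extract a group predictor from a frozen label predictor.

**Model reprogramming and posterior recovery.** Reprogramming [10] has been analyzed for two-layer networks [11] and through PAC bounds [12]. The closest idea to ours is due to Tosh, Krishnamurthy and Hsu [13], who represent a document by a model's outputs against fixed landmark documents. Their model is trained on a contrastive task whose odds are linear in the posterior. Libgober [14] identifies an information structure from elicited hypothetical beliefs. Our algorithm borrows two-view canonical correlation analysis [15], and it multiplies features by the current prediction as in low-degree multicalibration [16]. *However*, the odds of an ordinary classifier are a ratio of two unknown linear forms in the posterior. To our knowledge, no earlier work inverts this relation efficiently or uses it to obtain optimal fair classifiers.

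## 3 Fairness Tomography

Upper-case $S,T,X,Y,Z$ denote random variables. For matrices, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the Frobenius and nuclear norms. All sample spaces are standard Borel.

### 3.1 Problem Formulation

Each example has a hidden state $S\sim\pi$ in a space $\mathcal S$. The state determines the label $Y\in\{0,1\}$ and all demographic attributes. The basic case is $S=(Y,Z)$ for a group $Z$. Write $\mathcal S_y$ for the states with label $y$.

A natural example consists of a slot $T$, such as a word, a sentence or a patch, and the remaining input $X$. We assume that $T$ and $X$ are independent given $S$. Their conditional densities $p(t|s)$ and $p(x|s)$ may depend on the label and the demographics in any way, with $p(t|\cdot)$ bounded for each $t$.

Let $H=L^2(\pi)$. Let $e_y\in H$ be the indicator of $\mathcal S_y$, and put $\mathbf 1=e_0+e_1$. The posterior given $x$ has density $\rho_x(s)=p(x|s)/p(x)$ with respect to $\pi$. We assume $\|\rho_x\|\le R$ for a known $R\ge1$. With finitely many states, $R=(\min_s\pi_s)^{-1/2}$ always works.

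The frozen model is a function $f^*(t,x)\in[0,1]$. Its error on natural examples is $\eta$, where
$$\eta^2=\mathbb E\big(f^*(T,X)-q(T,X)\big)^2,\qquad q(t,x)=\Pr(Y=1\mid T=t,X=x).$$
By Pinsker's inequality, $\eta^2$ is at most half of the model's excess cross-entropy.

A classifier is a measurable function $h(x)\in[0,1]$, the probability of predicting 1. Its acceptance rate in state $s$ is $g_h(s)=\mathbb E[h(X)\mid S=s]$. Equivalently, $g_h=\mathbb E[h(X)\rho_X]$. Its error and bias are
$$\mathrm{Err}(h)=\Pr(Y=1)+\langle e_0-e_1,g_h\rangle,\qquad \mathrm{Bias}(h)=\min_{\tau\in[0,1]^2}\|g_h-\tau_0e_0-\tau_1e_1\|. \tag{1}$$
Thus $\mathrm{Bias}(h)^2=\mathbb E\,\mathrm{Var}(g_h(S)\mid Y)$. By Jensen's inequality, every attribute $Z$ determined by $S$ satisfies
$$\mathbb E\big(\mathbb E[h\mid Y,Z]-\mathbb E[h\mid Y]\big)^2\le \mathrm{Bias}(h)^2 .$$
Our benchmark is
$$\mathrm{OPT}(\alpha)=\inf\{\mathrm{Err}(h):\mathrm{Bias}(h)\le\alpha\}.$$
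When $S=(Y,Z)$, $\mathrm{OPT}(0)$ is the least error of any classifier of $X$ with equalized odds, so no retraining on $X$ can beat it.

A tuning record is $(T,X,X',Y)$, where $X'$ is a second input drawn independently from the same state. It contains no demographic annotation. For bags of features, $X$ and $X'$ can be the two halves of a longer document. Section 4.3 shows how to do without $X'$.

### 3.2 Querying the Frozen Model

We copy the slots of $J$ tuning records and use them as constant triggers $\delta_1,\dots,\delta_J$. They are chosen without looking at the model. For an input $x$, put $f_j=f^*(\delta_j,x)$ and
$$F(x)=\tfrac1J\big((1-f_j)^2,\ 2f_j(1-f_j),\ f_j^2\big)_{j\le J}\in\mathbb R^{3J}.$$
The entries of $F(x)$ are nonnegative and sum to 1. The algorithm accesses $x$ only through this vector.

### 3.3 Learning Objective

We build a representation $\varphi(x)\in\mathbb R^k$ in $n$ rounds, starting from $\varphi=0$. Each round forms the features
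$$\Psi(x)=F(x)\otimes(1,\varphi(x))\in\mathbb R^D,\qquad D=3J(k+1).$$
With $C=\mathbb E\,\Psi(X)\Psi(X)^\top$ and $\Gamma=\mathbb E\,\Psi(X)\Psi(X')^\top$, the objective for a $k\times D$ matrix $W$ is
$$\mathcal L(W)=\operatorname{tr}\big(W(C+\mu I)W^\top\big)-2\operatorname{tr}\big[(W\Gamma W^\top)^{1/2}\big]. \tag{2}$$

We estimate $C$ and $\Gamma$ by averages over $N$ fresh records. The estimate of $\Gamma$ is projected, in Frobenius norm, onto the positive semidefinite matrices of trace at most $2R^2$. One eigendecomposition gives the minimizer $\widehat W$ of the estimated objective (Appendix A.2). The new $\varphi(x)$ is the projection of $\widehat W\Psi(x)$ onto the ball of radius $R$.

After the last round we fit mixtures of halfspaces in $\varphi$ and select one by an audit on fresh records. Appendix A.4 specifies this stage.

### 3.4 Why Does It Work?

Put $m_t=p(t|\cdot)/\operatorname{ess\,sup}_s p(t|s)$, and let $a_t=e_1m_t$ and $b_t=e_0m_t$. Bayes' rule gives
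$$q(t,x)=\frac{\langle a_t,\rho_x\rangle}{\langle m_t,\rho_x\rangle}.$$
A perturbation $d$ of the posterior leaves this score unchanged exactly when it is orthogonal to
$$v_{t,x}=\langle b_t,\rho_x\rangle a_t-\langle a_t,\rho_x\rangle b_t .$$
These vectors are the directions that triggers can measure. For a budget $L$, define the *blind spot* $B(L)=\mathbb E\,\beta_L(X)^2$, where
$$\beta_L(x)=\inf\Big\{\big\|\rho_x-c_0\mathbf 1-\mathbb E_T[c(T)v_{T,x}]\big\|:\ c_0\in\mathbb R,\ \mathbb E\,c(T)^2\le L^2\Big\}.$$
Here $T$ follows its marginal law. The blind spot depends only on the data distribution. It tends to zero as $L\to\infty$ whenever no nonzero $d\perp\mathbf 1$ escapes all triggers (Lemma 10), so $L$ acts as a condition number.

**Theorem 1 (optimal fairness without annotations).** *Let $\alpha\ge0$, $\varepsilon,\xi\in(0,1)$ and $L\ge R$. Given these parameters, tuning records and query access to $f^*$, fairness tomography returns a classifier $h$ such that, with probability at least $1-\xi$:*

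*(a) $\mathrm{Bias}(h)\le\alpha+\varepsilon$, whatever the model $f^*$;*

*(b) $\mathrm{Err}(h)\le\mathrm{OPT}(\alpha)+\varepsilon$, provided that $B(L)\le10^{-4}\varepsilon^2$ and $\eta\le10^{-4}\varepsilon^2/(RL)$.*

*The number of records, the number of triggers and the time for training and prediction are polynomial in $L$, $1/\varepsilon$ and $\log(1/\xi)$.*

Time counts arithmetic operations, model queries, and eigendecompositions and second-order cone programs of polynomial size.

The main step is recovery of the posterior. Since hidden states have no names, we measure it up to an isometry. Let $\bar H=H\oplus\ell^2$ and
$$\mathcal E(\varphi)=\min_{O}\ \mathbb E\|O\varphi(X)-\rho_X\|^2,$$
where $O$ ranges over linear isometries from $\mathbb R^k$ into $\bar H$.

**Theorem 2 (posterior recovery).** *Let $L\ge R$ and $\gamma\in(0,1)$. For suitable $n,J,k,1/\mu,N$, all polynomial in $L$ and $1/\gamma$, the final representation satisfies*
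$$\mathbb E\,\mathcal E(\varphi)\le B(L)+5(RL\eta/\gamma)^2+5\gamma^2 .$$

The proofs are in Appendix A, and the intuition is as follows. The score $f_j$ says that $\rho_x$ is almost orthogonal to $(1-f_j)a_{\delta_j}-f_jb_{\delta_j}$. Someone who knew these vectors could solve for $\rho_x$ by damped gradient descent on the squared residuals, as in Landweber iteration [17].

We do not know the vectors. However, one step of that iteration is a *fixed linear map* of $\Psi(x)$, so a regression of $\rho_x$ on $\Psi(x)$ makes at least as much progress. We do not observe $\rho_x$ either, but up to an isometry and an additive constant, (2) is exactly the ridge loss of that regression. Each round therefore keeps pace with an iteration that we cannot run.

The model may be badly wrong on unnatural combinations of trigger and input. This does no harm, because the residual of each equation carries a factor bounded by the relative likelihood of the combination.

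## 4 Case Studies

Write $p_x=\Pr(Y=1\mid X=x)$, and let $\odot$ be the entrywise product.

### 4.1 Entangled Features

For finite $\mathcal S$, let $\kappa^2$ be the least eigenvalue of the second-moment matrix of the random variables $m_T(s)m_T(s')$, indexed by $(s,s')\in\mathcal S_1\times\mathcal S_0$.

**Proposition 3.** *(a) Let $\mathcal S$ be finite, $R=(\min_s\pi_s)^{-1/2}$ and $\kappa>0$. Then*
$$B(L)\le R^2\Pr\big[p_X(1-p_X)<2R^4/(\kappa L)\big].$$
*For a finite slot vocabulary of at least $|\mathcal S_0||\mathcal S_1|$ words, $\kappa>0$ for almost every choice of word frequencies.*

*(b) Let $\mathcal S$ be arbitrary. Let $T$ be a string of i.i.d. words from a distribution $\theta_S$ on a finite vocabulary, with an independent length of full support on $\{0,1,\dots\}$. Suppose that $(s,s')\mapsto\theta_s\odot\theta_{s'}$ is injective on $\mathcal S_1\times\mathcal S_0$ and that $0<p_X<1$ almost surely. Then $B(L)\to0$.*

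The constant $\kappa$ need not deteriorate with the number of states. Consider an idealized vocabulary in which a word's frequencies in different states are independent: $t\in[\frac12,1]^{\mathcal S}$ has density $\frac43t_s$ with respect to the uniform law. The marginal density is at least $2/3$, and $m_t(s)=t_s/\max_{s'}t_{s'}$ with denominator at most 1. Under the uniform law, the second-moment matrix of the $t_st_{s'}$ is a tensor product of two matrices, each at least $I/48$. Hence $\kappa\ge1/60$.

If the states in this example have comparable probabilities and $p_X$ stays away from 0 and 1, the cost in Theorem 1 is polynomial in the number of states.

### 4.2 Disentangled Features

In the model of [1], $S=(Y,Z)$ and an input consists of label features governed by $Y$ and demographic features drawn i.i.d. from $\theta_Z$. Assume finite vocabularies and positive feature probabilities. Let $T$ have the same form as an input, with an independent number of demographic features of full support on $\{0,1,\dots\}$. The learner is not told which features are demographic, and $Z$ may be continuous.

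**Proposition 4.** *Suppose that $\theta_z\odot\theta_{z'}$ determines the unordered pair $\{z,z'\}$. If $Y$ and $Z$ are not independent, then $B(L)\to0$.*

For two groups, the first hypothesis says only that their word distributions differ. The spurious correlation that biases the model is thus what lets triggers measure the group.

### 4.3 Tuning on Ordinary Documents

**Proposition 5.** *Suppose that the records are $(T,T',X,Y)$, where $T,T'$ are words from a finite vocabulary that, given $S$, are i.i.d. and independent of $X$. Suppose that for some known $\sigma>0$ and all $g\in H$,*
$$\sum_{y,t}\big(\mathbb E[g(S)\mathbb 1\{Y=y,T=t\}]\big)^2\ge\sigma^2\|g\|^2 .$$
*Then Theorems 1 and 2 hold, with costs also polynomial in $1/\sigma$ and the vocabulary size.*

Such a record is an ordinary labeled document with two words set aside. With finitely many states, a suitable $\sigma$ exists when the word distributions within each label are linearly independent, which follows from $\kappa>0$.

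### 4.4 Removing the Triggers

Fix a finite $\mathcal S$ with at least two states per label, and fix likelihoods $p(t|s)$ on a countable trigger set. Call them *ambiguous* if two distinct, strictly positive posterior vectors give the same Bayes score under every trigger. Let $f^*=q$.

**Theorem 6 (dichotomy).** *(a) Suppose that the likelihoods are not ambiguous. If posteriors are strictly positive, then $B(L)\to0$, at a rate determined by the likelihoods and the law of the posterior vector. The number of records needed for Theorem 1 is then independent of the input space.*

*(b) Suppose that they are ambiguous. There are constants $c,c'>0$ and, for each $M$, a family of distributions on $2M+2$ inputs with the following properties. All of them have the same law of the posterior vector, which is strictly positive. Any learner with at most $M/4$ records annotated with $S$, and unlimited queries to $f^*$, satisfies*
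$$\mathbb E\big[\mathrm{Err}(h)-\mathrm{OPT}(0)+c'\,\mathrm{Bias}(h)\big]\ge c/2$$
*on some member of the family.*

Any set of at most $|\mathcal S|-2$ triggers is ambiguous, because each trigger imposes one linear equation on a perturbation of the posterior. In particular, the untriggered score $p_x$ is ambiguous.

Apply (b) to that case, and then attach a slot with $\kappa>0$. Slots in annotated records carry no further information about $X$, so the lower bound persists for learners that query only $p_x$. This includes post-processing and training from scratch on the tuning set. Such learners need $\Omega(M)$ annotated records. On the same distributions, Theorem 1 and Proposition 3(a) need a number of unannotated records that is independent of $M$.

## 5 Conclusion

An accurate binary classifier generically contains a demographic predictor, and constant triggers can read it out in polynomial time. Under conditional independence of the slot, this yields the optimal equalized odds trade-off without retraining, disentangled features or demographic annotations. For finitely many states, injectivity of the trigger responses decides whether this is always possible with a sample size independent of the input space.

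## A Theoretical Proofs

We use two standard matrix inequalities. The first is $\|A_1A_2\|_*\le\sum_is_i(A_1)s_i(A_2)$, where the $s_i$ are singular values in decreasing order. The second is the Powers–Størmer inequality [18]: positive semidefinite $D\times D$ matrices satisfy
$$\|A_1^{1/2}-A_2^{1/2}\|_F^2\le\|A_1-A_2\|_*\le\sqrt D\,\|A_1-A_2\|_F. \tag{3}$$

### A.1 Scores as Linear Equations

For $d\in\bar H$, put $\|d\|_x^2=\mathbb E_T\langle v_{T,x},d\rangle^2$. The definition of $\beta_L$ and Cauchy–Schwarz give
$$|\langle d,\rho_x\rangle|\le\beta_L(x)\|d\|+L\|d\|_x\qquad\text{for all }d\perp\mathbf 1. \tag{4}$$
Define
$$w_{t,x}=(1-f^*(t,x))a_t-f^*(t,x)b_t,\qquad A(x)=\frac1J\sum_jw_{\delta_j,x}\otimes w_{\delta_j,x},$$
and let $r(x)^2=\langle\rho_x,A(x)\rho_x\rangle$. The functions $m_t,a_t,b_t,v_{t,x},w_{t,x}$ are bounded by 1 in absolute value. In particular $0\preceq A(x)\preceq I$.

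Let $\omega(x)$ be the Hilbert–Schmidt distance between $\frac1J\sum_jv_{\delta_j,x}\otimes v_{\delta_j,x}$ and its expectation over the triggers.

**Lemma 7.** *For $X$ independent of the triggers, $\mathbb E\,r(X)^2\le\eta^2$ and $\mathbb E\,\omega(X)\le J^{-1/2}$. Moreover, every $d$ with $\|d\|\le2R$ satisfies*
$$\tfrac12\|d\|_x^2\le\langle d,A(x)d\rangle+4R^2r(x)^2+2R^2\omega(x). \tag{5}$$

*Proof.* Write $\bar m=\langle m_t,\rho_x\rangle\in[0,1]$. Then $\langle w_{t,x},\rho_x\rangle=\bar m\,(q-f^*)(t,x)$. Since $m_t\le p(t|\cdot)/p(t)$, conditional independence gives
$$\bar m^2\le\bar m\le\frac{p(t,x)}{p(t)p(x)}.$$
Integrating $\bar m^2(q-f^*)^2$ against $p(t)p(x)$ proves the first claim. The second is the variance bound for an average of $J$ i.i.d. Hilbert-space vectors of norm at most 1.

Direct expansion gives $v_{t,x}=\bar m\,w_{t,x}-\langle w_{t,x},\rho_x\rangle m_t$. Hence
$$\tfrac12\langle v_{t,x},d\rangle^2\le\langle w_{t,x},d\rangle^2+\langle w_{t,x},\rho_x\rangle^2\|d\|^2 .$$
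Average this over the triggers, and use $\|d\|_x^2\le\frac1J\sum_j\langle v_{\delta_j,x},d\rangle^2+\omega(x)\|d\|^2$. ∎

### A.2 Regression on an Unobserved Target

**Lemma 8.** *Every bounded Euclidean-valued $\varphi$ satisfies*
$$\mathcal E(\varphi)=\mathbb E\|\rho_X\|^2+\mathbb E\|\varphi(X)\|^2-2\operatorname{tr}\big[(\mathbb E\,\varphi(X)\varphi(X')^\top)^{1/2}\big].$$

*Proof.* Let $K=\mathbb E[\rho_X\varphi(X)^\top]$, an operator into $H$ whose $i$th column is $\mathbb E[\varphi_i(X)\mid S=\cdot]$. Since $X$ and $X'$ are i.i.d. given $S$, we have $K^*K=\mathbb E\,\varphi(X)\varphi(X')^\top$. For an isometry $O$,
$$\mathbb E\|O\varphi(X)-\rho_X\|^2=\mathbb E\|\varphi(X)\|^2+\mathbb E\|\rho_X\|^2-2\operatorname{tr}(O^*K). \tag{6}$$
By polar decomposition, the maximum of $\operatorname{tr}(O^*K)$ is $\|K\|_*$. ∎

**Lemma 9.** *Condition on the triggers and all earlier rounds. Let $U:\mathbb R^D\to\bar H$ be linear, of rank at most $k+k'$. The output $\varphi^+$ of the current round satisfies*
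$$\mathbb E\,\mathcal E(\varphi^+)\le\mathbb E\|U\Psi(X)-\rho_X\|^2+\mu\|U\|_F^2+\frac{k'R^2}{k}+\epsilon_N,$$
*where $\epsilon_N=36R^4\mu^{-2}N^{-1/2}+17R^2\mu^{-1}(D/N)^{1/4}$.*

*Proof.* By Lemma 8, for a matrix $W$ with any number of rows,
$$\mathcal L(W)=\mathcal E(W\Psi)+\mu\|W\|_F^2-\mathbb E\|\rho_X\|^2. \tag{7}$$
Let $\Sigma=(C+\mu I)^{-1/2}\Gamma(C+\mu I)^{-1/2}$ have eigenvalues $\nu_1\ge\nu_2\ge\cdots$, padded with zeros. Substituting $W=W'(C+\mu I)^{-1/2}$ gives
$$\mathcal L(W)=\|W'\|_F^2-2\|W'\Sigma^{1/2}\|_*\ge\sum_i\big(s_i(W')^2-2s_i(W')\sqrt{\nu_i}\big).$$
The minimum over matrices with $j$ rows is therefore $-\sum_{i\le j}\nu_i$. It is attained when the $i$th row of $W'$ is $\sqrt{\nu_i}$ times the $i$th unit eigenvector. The same formula with estimated matrices gives $\widehat W$.

Taking $j=D$ in (7) shows that $\sum_i\nu_i\le R^2$. Hence $\nu_i\le R^2/k$ for $i>k$. Factor $U$ as an isometry times a matrix with $k+k'$ rows. By (7),
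$$\min_{W\in\mathbb R^{k\times D}}\mathcal L(W)+\mathbb E\|\rho_X\|^2\le\mathbb E\|U\Psi(X)-\rho_X\|^2+\mu\|U\|_F^2+k'R^2/k. \tag{8}$$

It remains to bound the estimation error. We have $\|\Psi\|^2\le2R^2$, and both $\Gamma$ and $\widehat\Gamma$ have trace at most $2R^2$. A minimizer of the true or the estimated objective has value at most 0. It thus satisfies $\mu\|W\|_F^2\le2\sqrt2R\|W\|_F$, so $\|W\|_F\le3R/\mu$.

On this ball, (3) shows that the two objectives differ by at most
$$\frac{9R^2}{\mu^2}\|\widehat C-C\|_F+\frac{6R}{\mu}\big(\sqrt D\|\widehat\Gamma-\Gamma\|_F\big)^{1/2}.$$
Both Frobenius errors have expectation at most $2R^2/\sqrt N$, since projection onto a convex set containing $\Gamma$ does not increase the error. Hence $\mathbb E\,\mathcal L(\widehat W)\le\min\mathcal L+\epsilon_N$.

Finally, projection onto the ball of radius $R$ commutes with isometries and does not increase the distance to $\rho_x$. So $\mathcal E(\varphi^+)\le\mathcal E(\widehat W\Psi)$, and (7) and (8) finish the proof. ∎

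### A.3 Proof of Theorem 2

Put $\lambda=\gamma^2/L^2\le1$, and let $P$ be the orthogonal projection of $\bar H$ onto $\mathbf 1^\perp$. Fix a round, and let $O$ attain $\mathcal E(\varphi)$. Define
$$u(x)=\mathbf 1+PO\varphi(x),\qquad u^+(x)=u(x)-\tfrac12P\big(\lambda I+A(x)\big)u(x).$$

**The update is linear in the features.** Expanding $w\otimes w$ gives $A(x)=\sum_lF_l(x)A_l$. Each $A_l$ is one of $a\otimes a$, $-\frac12(a\otimes b+b\otimes a)$ and $b\otimes b$, with $(a,b)=(a_{\delta_j},b_{\delta_j})$ for some $j$. These operators have norm at most 1 and do not depend on $x$.

Since $\sum_lF_l(x)=1$, we get $u^+=U\Psi$, where the $l$th block of $U$ is the map
$$\mathbb R\times\mathbb R^k\ni(c,z)\mapsto\big(I-\tfrac12P(\lambda I+A_l)\big)(c\mathbf 1+POz).$$
Each block has operator norm at most 2, so $\|U\|_F^2\le4D$. The range of $U$ lies in the span of $\mathbf 1$, $O\mathbb R^k$ and the vectors $a_{\delta_j},b_{\delta_j}$. Its rank is thus at most $k+2J+1$.

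**The update makes progress.** Fix $x$ and omit it from the notation. Since $\langle\mathbf 1,\rho\rangle=1$, the error $d=u-\rho$ equals $P(O\varphi-\rho)$. Thus $d\perp\mathbf 1$ and $\|d\|\le\|O\varphi-\rho\|\le2R$. Also,
$$u^+-\rho=\tfrac12(d-PAu)+\tfrac12(d-\lambda Pu).$$
Using $A^2\preceq A$ and $\rho=u-d$,
$$\|d-PAu\|^2\le\|d\|^2-2\langle d,Au\rangle+\langle u,Au\rangle=\|d\|^2-\langle d,Ad\rangle+r^2.$$
Next, $\langle d,Pu\rangle=\|d\|^2+\langle d,\rho\rangle$ and $\|Pu\|\le R\le L$. By (4),
$$\begin{aligned}\|d-\lambda Pu\|^2&\le(1-2\lambda)\|d\|^2+2\lambda\beta_L\|d\|+2\lambda L\|d\|_x+\lambda^2L^2\\&\le(1-\lambda)\|d\|^2+\lambda\beta_L^2+\tfrac12\|d\|_x^2+3\lambda^2L^2.\end{aligned}$$
Average the two bounds and apply (5). The terms $\langle d,Ad\rangle$ cancel, leaving
$$\|u^+-\rho\|^2\le(1-\tfrac\lambda2)\|O\varphi-\rho\|^2+\tfrac12\big(\lambda\beta_L^2+3\lambda^2L^2+5R^2r^2+2R^2\omega\big).$$
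This inequality is pointwise, so the dependence of $\varphi$ on the triggers is harmless.

**Iteration.** Let $\mathcal E_i$ be the expectation of $\mathcal E(\varphi)$ after $i$ rounds, so that $\mathcal E_0\le R^2$. Lemmas 7 and 9 give
$$\mathcal E_{i+1}\le(1-\tfrac\lambda2)\mathcal E_i+\tfrac\lambda2\Big(B(L)+3\gamma^2+5(RL\eta/\gamma)^2\Big)+\frac{R^2}{\sqrt J}+\frac{(2J+1)R^2}{k}+4D\mu+\epsilon_N.$$
Choose $J$, $k$, $\mu$ and $N$, in this order, so that each of the last four terms is at most $\lambda\gamma^2/8$. Take $n=\lceil4\lambda^{-1}\ln(R/\gamma)\rceil$, so that $(1-\lambda/2)^nR^2\le\gamma^2$. All these choices are polynomial in $L$ and $1/\gamma$. Summing the geometric series proves the theorem. ∎

### A.4 Proof of Theorem 1

One *run* consists of Theorem 2 with $\gamma=\varepsilon/100$, followed by Steps 1 and 2 on fresh records. In analyzing these two steps we assume the hypotheses of (b). Then $\mathbb E\,\mathcal E(\varphi)\le11\gamma^2$, so $\mathcal E(\varphi)\le(\varepsilon/10)^2$ with probability at least $0.89$.

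**Step 1: common coordinates for the posterior and the labels.** Let $K$ be as in Lemma 8. The operator $(K,e_0,e_1)$ on $\mathbb R^{k+2}$ has Gram matrix
$$\Gamma_+=\mathbb E\big[(\varphi(X),1-Y,Y)(\varphi(X'),1-Y,Y)^\top\big].$$
It therefore equals $O'\Gamma_+^{1/2}$ for an isometry $O'$ into $\bar H$.

Estimate $\Gamma_+$ by an average projected onto the positive semidefinite cone. Write $\widehat\Gamma_+^{1/2}=(\widehat K,\hat e_0,\hat e_1)$ and $\zeta=\|\widehat\Gamma_+^{1/2}-\Gamma_+^{1/2}\|_F$. Compute an isometry $\widehat O:\mathbb R^k\to\mathbb R^{k+2}$ with $\operatorname{tr}(\widehat O^\top\widehat K)=\|\widehat K\|_*$, and put $\psi=\widehat O\varphi$.

Since $\|O'\widehat K-K\|_*\le\sqrt k\zeta$, we have $\operatorname{tr}((O'\widehat O)^*K)\ge\|K\|_*-2\sqrt k\zeta$. By (6) and the definition of $\zeta$,
$$\mathbb E\|O'\psi(X)-\rho_X\|^2\le\mathcal E(\varphi)+4\sqrt k\zeta,\qquad\|O'\hat e_y-e_y\|\le\zeta.$$

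For any classifier $h$, put $c_h=\mathbb E[h(X)\psi(X)]$. Define
$$\mathrm{bias}(c)=\min_{\tau\in[0,1]^2}\|c-\tau_0\hat e_0-\tau_1\hat e_1\|,\qquad\mathrm{cost}(c)=\langle\hat e_0-\hat e_1,c\rangle.$$
By (1), simultaneously for all $h$, the differences
$$|\mathrm{bias}(c_h)-\mathrm{Bias}(h)|\quad\text{and}\quad|\mathrm{cost}(c_h)+\Pr(Y=1)-\mathrm{Err}(h)| \tag{9}$$
are at most $(\mathcal E(\varphi)+4\sqrt k\zeta)^{1/2}+2R\zeta$. By (3) and Markov's inequality, polynomially many records make this at most $\varepsilon/8$, except with additional probability $0.1$. On that event, $\mathrm{bias}$ is 1-Lipschitz and $\mathrm{cost}$ is 2-Lipschitz.

**Step 2: candidates.** For each $\ell\in\frac\varepsilon8\mathbb Z\cap[-2,2]$, consider the closed convex set
$$\mathcal C_\ell=\{c:\|c\|\le R,\ \mathrm{bias}(c)\le\alpha+\varepsilon/8,\ \mathrm{cost}(c)\le\ell\}.$$
If it is nonempty, run Blackwell's procedure [19] on fresh inputs $X_1,\dots,X_{n'}$. Start with $h_1=0$. Let $\bar c_i=\frac1i\sum_{j\le i}h_j(X_j)\psi(X_j)$, let $c_i^\circ$ be its projection onto $\mathcal C_\ell$, and set
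$$h_{i+1}(x)=\mathbb 1\{\langle\bar c_i-c_i^\circ,\psi(x)\rangle<0\}.$$
The candidate is the average $\bar h$ of $h_1,\dots,h_{n'}$.

Take $h^\circ$ with $\mathrm{Bias}(h^\circ)\le\alpha$ and $\mathrm{Err}(h^\circ)\le\mathrm{OPT}(\alpha)+\varepsilon/8$. Let $\ell$ be the least grid point that is at least $\mathrm{cost}(c_{h^\circ})$. By (9), this point exists and $c_{h^\circ}\in\mathcal C_\ell$.

The rule $h_{i+1}$ minimizes $\langle\bar c_i-c_i^\circ,c_h\rangle$ over all classifiers. Hence
$$\langle\bar c_i-c_i^\circ,\ c_{h_{i+1}}-c_i^\circ\rangle\le\langle\bar c_i-c_i^\circ,\ c_{h^\circ}-c_i^\circ\rangle\le0.$$
Expanding $\|(i+1)(\bar c_{i+1}-c_i^\circ)\|^2$ now gives
$$(i+1)^2\,\mathbb E\operatorname{dist}(\bar c_{i+1},\mathcal C_\ell)^2\le i^2\,\mathbb E\operatorname{dist}(\bar c_i,\mathcal C_\ell)^2+4R^2.$$
So $\mathbb E\operatorname{dist}(\bar c_{n'},\mathcal C_\ell)^2\le4R^2/n'$. The vector $\bar c_{n'}-c_{\bar h}$ is an average of martingale differences and has second moment at most $R^2/n'$. Therefore $\mathbb E\operatorname{dist}(c_{\bar h},\mathcal C_\ell)\le3R/\sqrt{n'}$.

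For $n'\ge(480R/\varepsilon)^2$, this distance is at most $\varepsilon/16$ with probability at least $0.9$. By (9), a run thus produces, with probability more than $1/2$, a candidate satisfying
$$\mathrm{Bias}(\bar h)\le\alpha+\varepsilon/2,\qquad\mathrm{Err}(\bar h)\le\mathrm{OPT}(\alpha)+5\varepsilon/8. \tag{10}$$

**Step 3: audit.** Pool the candidates of $\lceil\log_2(2/\xi)\rceil$ independent runs, and add the constant classifier 0. For a candidate $h$, the Gram matrix of $g_h,e_0,e_1$ is
$$\Gamma_h=\mathbb E\big[(h(X),1-Y,Y)(h(X'),1-Y,Y)^\top\big].$$
By (1), $\mathrm{Err}(h)$ is a signed sum of three of its entries, and $\mathrm{Bias}(h)^2=\min_{\tau\in[0,1]^2}(1,-\tau)^\top\Gamma_h(1,-\tau)$. Entrywise accuracy $\varepsilon^2/576$ therefore gives both $\mathrm{Err}(h)$ and $\mathrm{Bias}(h)$ to within $\varepsilon/8$.

By Hoeffding's inequality, polynomially many fresh records give this accuracy for all candidates with probability at least $1-\xi/2$. Among candidates with estimated bias at most $\alpha+3\varepsilon/4$, return one with the least estimated error.

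The constant classifier qualifies, and every qualifying candidate satisfies (a). This uses no hypothesis on $B$ or $\eta$. Under the hypotheses of (b), a candidate satisfying (10) is present with probability at least $1-\xi/2$, and it qualifies. The returned error is then at most $\mathrm{OPT}(\alpha)+7\varepsilon/8$. ∎

### A.5 Proofs of Propositions 3–5

**Lemma 10.** *If $\|d\|_x>0$ for every nonzero $d\in H\cap\mathbf 1^\perp$, then $\beta_L(x)\to0$. If this holds for almost every $x$, then $B(L)\to0$. If $\|d\|_x\ge\sigma_0\|d\|$ on $H\cap\mathbf 1^\perp$, then $\beta_L(x)=0$ for $L\ge R/\sigma_0$.*

*Proof.* The operator $d\mapsto\langle v_{\cdot,x},d\rangle$, from $H\cap\mathbf 1^\perp$ to square-integrable functions of $T$, has adjoint $c\mapsto P\,\mathbb E_T[c(T)v_{T,x}]$. If the operator is injective, its adjoint has dense range, which gives the first claim. The second follows by dominated convergence, since $\beta_L\le R$. If the operator is bounded below by $\sigma_0$, then $P\rho_x$ has a preimage under the adjoint of norm at most $R/\sigma_0$. ∎

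**Proof of Proposition 3.** For $d\in H\cap\mathbf 1^\perp$, define $\Delta(s,s')=d(s)\rho_x(s')-\rho_x(s)d(s')$ on $\mathcal S_1\times\mathcal S_0$. Then
$$\langle v_{t,x},d\rangle=\iint m_t(s)m_t(s')\Delta(s,s')\,d\pi(s)\,d\pi(s'). \tag{11}$$
Put $c=\langle e_1,d\rangle=-\langle e_0,d\rangle$. Integrating $\Delta$ over $s'$ gives $(1-p_x)d(s)+c\rho_x(s)$. Integrating over $s$ gives $c\rho_x(s')-p_xd(s')$. Integrating over both gives $c$.

Each of these three has norm at most $\|\Delta\|$, the norm in $L^2(\pi\otimes\pi)$. So $(1-p_x)\|e_1d\|$ and $p_x\|e_0d\|$ are both at most $2R\|\Delta\|$, and
$$p_x(1-p_x)\|d\|\le2R\|\Delta\|. \tag{12}$$

(a) By (11) and (12),
$$\|d\|_x\ge\kappa R^{-2}\|\Delta\|\ge\frac{\kappa\,p_x(1-p_x)}{2R^3}\|d\|.$$
Lemma 10 and $\beta_L\le R$ give the bound on $B(L)$.

Next, $\kappa>0$ exactly when the functions $t\mapsto p(t|s)p(t|s')$ are linearly independent. Number the words by consecutive integers and take $p(t|s)\propto c_s^{\,t}$, with positive $c_s$ whose products $c_sc_{s'}$ are distinct. Independence then follows from the Vandermonde determinant. Some minor is thus a nonzero polynomial in the word frequencies, and its zero set is null.

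(b) Suppose that $\|d\|_x=0$. By (11), the image of the finite signed measure $\Delta\,d\pi\,d\pi$ under $(s,s')\mapsto\theta_s\odot\theta_{s'}$ has all moments zero. It has compact support, so it vanishes by Stone–Weierstrass. An injective Borel map has a Borel inverse on its image, so $\Delta=0$ almost everywhere. Now (12) gives $d=0$, and Lemma 10 applies. ∎

**Proof of Proposition 4.** Let $d\in H\cap\mathbf 1^\perp$ satisfy $\|d\|_x=0$. Define measures on groups by $P_y(dz)=\rho_x(y,z)\pi(y,dz)$ and $Q_y(dz)=d(y,z)\pi(y,dz)$.

In (11), the label features of $t$ contribute a positive factor that does not depend on $z,z'$. As above, $Q_1\otimes P_0-P_1\otimes Q_0$ therefore annihilates every bounded Borel function of $\theta_z\odot\theta_{z'}$. By hypothesis, these functions include $g(z)g(z')$ for every bounded Borel $g$. Thus
$$Q_1(g)P_0(g)=P_1(g)Q_0(g).$$

Up to positive constants, $P_0$ and $P_1$ arise from $\pi(0,\cdot)$ and $\pi(1,\cdot)$ by multiplication with the same positive function of $z$. Since $Y$ and $Z$ are dependent, $P_0$ and $P_1$ are linearly independent.

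The functional $Q_1$ vanishes on $\ker P_1$ outside the proper subspace $\ker P_1\cap\ker P_0$, and hence on all of $\ker P_1$. So $Q_1=cP_1$ for some $c$, and the displayed identity gives $Q_0=cP_0$. Therefore $d=c\rho_x$, and $d\perp\mathbf 1$ forces $c=0$. Lemma 10 applies. ∎

**Proof of Proposition 5.** The algorithm uses $X'$ only to estimate matrices $\mathbb E[\Phi(X,Y)\Phi(X',Y)^\top]$, where $\|\Phi\|^2\le2R^2$. Such a matrix equals $G^*G$, where $G$ has columns $\mathbb E[\Phi_i\mid S=\cdot]$.

Let $\chi$ and $\chi'$ be the one-hot encodings of $(Y,T)$ and $(Y,T')$, and let $V$ have columns $\mathbb E[\chi_i\mid S=\cdot]$. The hypothesis says that $VV^*\succeq\sigma^2I$. Conditional independence gives
$$K_0:=\mathbb E\,\Phi\chi^\top=G^*V,\qquad\Theta:=\mathbb E\,\chi\chi'^\top=V^*V.$$
For $\nu>0$,
$$G^*G-K_0(\Theta+\nu I)^{-1}K_0^\top=\nu\,G^*(VV^*+\nu I)^{-1}G.$$
The right side is positive semidefinite, with trace at most $2R^2\nu/\sigma^2$.

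Estimate $K_0$ and $\Theta$ by averages of bounded variables, and project the second estimate onto the positive semidefinite cone. The expression $K_0(\Theta+\nu I)^{-1}K_0^\top$ is Lipschitz in these two matrices, with a constant polynomial in $R$ and $1/\nu$. So $G^*G$ can be estimated to any inverse-polynomial accuracy from polynomially many records, both in expectation and with exponentially small failure probability. Lemma 9 and Appendix A.4 require nothing else. ∎

### A.6 Proof of Theorem 6

(a) Suppose that a nonzero $d\in H\cap\mathbf 1^\perp$ has $\|d\|_x=0$. Adding a small multiple of $d$ to $\rho_x$ gives a second positive posterior with the same scores, a contradiction. Lemma 10 applies. The prior is the mean posterior vector, so $R$ and $B(L)$ are determined by the likelihoods and the law of that vector.

(b) Let $p\ne p'$ be positive posterior vectors with the same scores, and let $E=\operatorname{span}(p,p')$. We regard $\mathbb R^{\mathcal S_0}$ and $\mathbb R^{\mathcal S_1}$ as coordinate subspaces of $\mathbb R^{\mathcal S}$.

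**The prior.** The space $\mathbb R^{\mathcal S_1}$ is not contained in $E$. Otherwise it would equal $E$ by dimension, contradicting $p>0$. Choose a positive $\pi^1\in\mathbb R^{\mathcal S_1}$ of mass $1/2$ that lies outside $E$ and is not proportional to $p|_{\mathcal S_1}$.

The space $\mathbb R^{\mathcal S_0}$ is not contained in $E+\mathbb R\pi^1$. Otherwise $E+\mathbb R\pi^1=\mathbb R^{\mathcal S_0}+\mathbb R\pi^1$ by dimension, and $p|_{\mathcal S_1}$ would be proportional to $\pi^1$. Choose a positive $\pi^0\in\mathbb R^{\mathcal S_0}$ of mass $1/2$ outside $E+\mathbb R\pi^1$, and put $\pi=\pi^0+\pi^1$.

The vectors $p,p',\pi^1,\pi^0$ are linearly independent. So some $u\in\mathbb R^{\mathcal S}$ has
$$u\cdot p=1,\quad u\cdot p'=-1,\quad u\cdot\pi^1=\tfrac12,\quad u\cdot\pi^0=-\tfrac12.$$

**The distributions.** Put $\pi^+=\frac34\pi^1+\frac14\pi^0$ and $\pi^-=\pi-\pi^+$. Fix $c\in(0,\frac14)$ so that $\pi^+-cp$ and $\pi^--cp'$ are positive. We specify each input $x$ by the vector $\Pr(X=x,S=\cdot)$:

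- Two inputs $x_+$ and $x_-$ receive $\pi^+-cp$ and $\pi^--cp'$.
- Of the other $2M$ inputs, half have type $+$ and receive $cp/M$.
- The remaining half have type $-$ and receive $cp'/M$.

The family consists of all such assignments of types. Neither $f^*$ nor the law of the posterior depends on the assignment.

**The optimal classifier.** Let $h^\circ$ accept exactly $x_+$ and the inputs of type $+$. Its acceptance rate is $3/4$ on $\mathcal S_1$ and $1/4$ on $\mathcal S_0$. It thus has bias 0 and error $1/4$. Since $u\cdot\pi^\pm=\pm\frac14$, it accepts exactly where $\mathbb E[u(S)\mid X]>0$.

The function $u_0=u-(e_1-e_0)$ is orthogonal in $H$ to $e_0$ and $e_1$. For any $h$, we have $\langle u,g_h\rangle=\frac12-\mathrm{Err}(h)+\langle u_0,g_h\rangle$ and $|\langle u_0,g_h\rangle|\le\|u_0\|\,\mathrm{Bias}(h)$. With $c'=1+\|u_0\|$,
$$\mathrm{Err}(h)-\tfrac14+c'\,\mathrm{Bias}(h)\ge\langle u,g_{h^\circ}-g_h\rangle\ge\frac cM\sum_{x\ne x_\pm}|h(x)-h^\circ(x)|. \tag{13}$$
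The last step holds because $\langle u,g_{h^\circ}-g_h\rangle=\mathbb E\big[|h-h^\circ|(X)\,|\mathbb E[u(S)\mid X]|\big]$. In particular, $\mathrm{OPT}(0)=1/4$.

**The lower bound.** Draw the assignment uniformly, and tell the learner the type of every input in its records. There are at most $M/2$ such inputs. The likelihood of the records depends only on their types, and queries reveal nothing about the assignment. The remaining assignment is therefore conditionally uniform.

At least $3M/2$ inputs are unseen, and each has type $+$ with conditional probability in $[1/3,2/3]$. Each contributes at least $1/3$ in expectation to the sum in (13). The right side of (13) thus has expectation at least $c/2$, and this holds for some fixed assignment. ∎

## B Broader Impact

These results suggest that a model can be made fair by someone who has neither its weights nor demographic annotations. They also expose a privacy risk, since a service that returns one score may reveal a posterior over attributes it was never trained to predict.

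The guarantees have limits. They assume conditional independence of the slot, and the benchmark classifies the input with the slot removed. Fairness is enforced for the entire hidden state, which can cost more accuracy than fairness for one attribute. Inputs whose label is almost certain respond weakly to triggers and can require a large $L$. Prediction uses several queries and may be randomized. Finally, the polynomial bounds have high degree, and we have not evaluated the method experimentally.
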